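# Convergence Rates of Gradient Descent at Unbounded Depth: Two Layers per Residual Block Is the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convergence guarantees for gradient descent survive when the depth of a network is unbounded. Mu and Klabjan recently proved that, on an $L$-layer feedforward network with smooth activations, the minimum squared gradient norm after $T$ steps is $O(T^{-1/L})$. A bound of this form is informative only when $T$ is exponential in $L$. Under the same assumptions on the activations and the loss, we study residual networks with $L$ blocks, branch multiplier $1/L$, and $k$ layers in each block. The best worst-case rate that holds for all $L$ at once is $\Theta(1/\log^2T)$ for $k=1$ and $\Theta(1/\log\log T)$ for $k=2$. For $k\ge3$ there is no such rate: reaching a small fixed accuracy takes $\exp(\Theta(L^{1-2/k}))$ steps. The upper bounds hold for any width, dataset and bounded initialization, with one explicit learning rate. The lower bounds hold against every deterministic rule that selects the learning rate from past iterates, losses and gradients, and they need only width one and a single sample.

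## 1 Introduction

The loss of a neural network is not Lipschitz smooth, because its curvature grows with the weights. Mu and Klabjan (2026) showed that gradient descent converges nonetheless. For an $L$-layer network they bound the curvature by a polynomial of degree $2L-2$ in the parameter norm, and they shrink the learning rate accordingly. This gives a minimum squared gradient norm of $O(T^{-1/L})$, with no assumption that the iterates stay bounded.

The factor $T^{-1/L}$ is at least $1/e$ whenever $T\le e^L$. For a network with a hundred layers, this range contains every feasible training run. We therefore ask what replaces the exponent $1/L$ when depth is the large parameter:

> Is there a convergence rate for gradient descent that holds at every depth simultaneously?

For plain networks, the gradient can be exponentially large in $L$ already at a bounded initialization. The natural setting is a residual network (He et al., 2016) with branches multiplied by $1/L$, which has a well-defined infinite-depth limit (Chen et al., 2018). We take each branch to be a $k$-layer network of the kind studied by Mu and Klabjan.

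The answer turns out to depend on $k$. Descent controls the *second* moment of the block norms across depth. The amplification of a signal through the network depends on their *$k$-th* moment. For $k=1$ there is room to spare, and $k=2$ is critical. For $k\ge3$, a vanishing fraction of the blocks can make the landscape arbitrarily sharp. We show that gradient descent can be led into such configurations from a bounded initialization, however its learning rates are adapted to the trajectory.

Our contributions are the following.

- We give an explicit learning rate for which the minimum squared gradient norm is $O(1/\log^2T)$ when $k=1$ and $O(1/\log\log T)$ when $k=2$, with constants independent of the depth. For $k\ge3$ the bound is $O(\min\{1,L^{1-2/k}/\log T\})$. To our knowledge these are the first depth-uniform rates for nonlinear networks that require no overparametrization, small initial loss or bounded trajectory.
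- We prove matching lower bounds in all three cases, against every deterministic learning-rate rule. No upper limit is placed on the learning rates.
- For $k\ge3$, we show that no depth-uniform guarantee exists even for the squared loss and even if bounded learning rates are chosen with full knowledge of the problem. This includes backtracking line search.

## 2 Related Work

**Generalized smoothness.** Zhang et al. (2020) and Li et al. (2023) analyze gradient methods when the Hessian is bounded in terms of the gradient. Wang (2026) derives a polynomial smoothness condition for general architectures and uses it to prove asymptotic convergence for sufficiently wide networks. These results do not give rates that are uniform in depth.

**Comparison with Mu and Klabjan (2026).** Our upper bounds follow their scheme: a descent lemma with a state-dependent constant, a learning rate equal to its inverse, and a bound on the growth of the weights. Their theorem concerns plain networks of fixed depth, and they list its dependence on $L$ among their open problems. We treat the complementary range $T\le e^L$. There the parameter norm no longer controls the curvature uniformly, and the distribution of weight among the blocks becomes decisive. They prove no lower bounds.

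**Training very deep residual networks.** Linear convergence at large depth is known under local Polyak–Łojasiewicz conditions, obtained from assumptions on the width, the data or the initial loss (Barboni et al., 2022; Cont et al., 2022; Marion et al., 2024). Zhang and Peyré (2026) obtain depth-uniform rates for linear residual networks under a spectral condition and an a priori bound on the trajectory. Chaintron et al. (2026) and Gibson and Reisinger (2026) quantify the approach to the infinite-depth limit over a given number of training steps. Yang et al. (2024) observed that block depth matters for hyperparameter transfer, and Dey et al. (2025) advocate the multiplier $1/L$ used here. These works do not address global rates of convergence to stationarity.

**Lower bounds.** Shamir (2019) proved that gradient descent on scalar deep linear networks can need $\exp(\Omega(L))$ steps to reduce the loss. His examples are slow because the gradient is small, whereas ours must keep it large. We borrow two standard tools. The first is the reduction of a balanced linear chain to one scalar (Saxe et al., 2014). The second is the construction of a univariate function around the points that an algorithm visits (Cartis et al., 2010; Chewi et al., 2023). The staircase of blocks in Section 4 is, as far as we know, new.

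## 3 Setup

Vectors carry the Euclidean norm and matrices the Frobenius norm. A block with parameters $\theta=(w^1,\dots,w^k)$ is the map
$$g(h;\theta)=\sigma^k\big(w^k\sigma^{k-1}(\cdots\sigma^1(w^1h))\big)$$
from $\mathbb R^d$ to $\mathbb R^d$, and $\|\theta\|^2=\sum_i\|w^i\|^2$. Activations act entrywise. The hidden widths and the activations may vary from block to block. With $W=(\theta_1,\dots,\theta_L)$ and a fixed unit vector $e$, the network is
$$h_0=x,\qquad h_\ell=h_{\ell-1}+\frac1L\,g_\ell(h_{\ell-1};\theta_\ell),\qquad F(x;W)=\langle e,h_L\rangle. \tag{1}$$
Given inputs with $\|x_i\|\le1$, the loss is $\mathcal L(W)=\frac1n\sum_{i=1}^nJ_i(F(x_i;W))$. Fix constants $c,B\ge1$.

**Assumption 3.1.** Every activation $\sigma$ is differentiable, $|\sigma'|\le c$, and $\sigma'$ is $c$-Lipschitz. Moreover $\|\sigma(0)\|\le c$, where $0$ is the zero vector of its layer.

**Assumption 3.2.** Every $J_i$ is nonnegative and has a $c$-Lipschitz derivative.

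**Assumption 3.3.** At initialization, $\max_\ell\|\theta_\ell\|\le B$ and $\mathcal L(W_0)\le B$.

The first two are the assumptions of Mu and Klabjan. For linear, tanh, GELU and SiLU activations, $c$ is an absolute constant. For softplus and sigmoid it depends on the width, through $\sigma(0)$. Throughout, $C$ denotes a positive constant that depends only on $k,c,B$ and may change from line to line.

At bounded weights each partial derivative $\partial\mathcal L/\partial\theta_\ell$ is $O(1/L)$, so the Euclidean gradient of a deep network is small for a trivial reason. As is usual in this scaling, we use the inner product and gradient
$$\langle V,V'\rangle=\frac1L\sum_{\ell=1}^L\langle v_\ell,v'_\ell\rangle,\qquad \nabla_\ell\mathcal L=L\,\frac{\partial\mathcal L}{\partial\theta_\ell}.$$
Then $\|\nabla\mathcal L\|^2=\frac1L\sum_\ell\|\nabla_\ell\mathcal L\|^2$ is the rate at which gradient flow decreases the loss. Gradient descent is
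$$W_{t+1}=W_t-\eta_t\nabla\mathcal L(W_t). \tag{2}$$

A *rule* chooses $\eta_t>0$ as a deterministic function of $k,c,B,L,T$ and the history $(W_s,\mathcal L(W_s),\nabla\mathcal L(W_s))_{s\le t}$. Examples are all fixed schedules, norm-based learning rates like that of Mu and Klabjan, AdaGrad-Norm, and Polyak steps. We want to determine
$$E_k(L,T)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \min_{0\le t<T}\|\nabla\mathcal L(W_t)\|^2,$$
where an instance is any network (1), dataset, loss and initialization satisfying Assumptions 3.1–3.3.

## 4 Analyses

We begin with a single block.

**Lemma 4.1.** There is a constant $K=K(k,c)\ge1$ with the following property. Let $s\ge1+\max\{\|\theta\|,\|\theta'\|\}$ and $H\ge\max\{1,\|h\|,\|h'\|\}$, and put $D=s\|h'-h\|+H\|\theta'-\theta\|$. Let $\Delta g=g(h';\theta')-g(h;\theta)$, and let $\dot g$ be its linearization at $(h,\theta)$. Then
$$\|g(h;\theta)\|\le Ks^kH,\qquad \|\Delta g\|\le Ks^{k-1}D,\qquad\|\Delta g-\dot g\|\le Ks^{2k-2}D^2.$$
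Moreover, $\partial_hg$ and $\partial_\theta g$ at $(h,\theta)$ have operator norms at most $Ks^k$ and $Ks^{k-1}H$.

To pass to the whole network, put $s_\ell=2+\|\theta_\ell\|$ and define
$$R^2=\frac1L\sum_\ell s_\ell^2,\qquad N=\max_\ell s_\ell,\qquad \Gamma=\prod_\ell\Big(1+\frac{Ks_\ell^k}{L}\Big),\qquad\Lambda=\Gamma^5R^2N^{4k-4}.$$
The quantity $\Gamma$ bounds the amplification of forward and backward signals, and $\Lambda$ bounds the curvature. The largest block norm $N$ drops out of $\Lambda$ when $k=1$.

**Lemma 4.2.** Let $\rho=12cK^3$. For every $W$, and every $V$ with $\max_\ell\|v_\ell\|\le1$,
$$\mathcal L(W+V)\le\mathcal L(W)+\langle\nabla\mathcal L(W),V\rangle+\frac\rho2\big(1+\mathcal L(W)^{1/2}\big)\Lambda(W)\|V\|^2.$$
In addition, $\|\nabla_\ell\mathcal L(W)\|\le K(2c\mathcal L(W))^{1/2}\,\Gamma^2s_\ell^{k-1}$.

This suggests the learning rate
$$\eta_t=\frac1{\rho\,(1+\mathcal L(W_t)^{1/2})\,\Lambda(W_t)}, \tag{3}$$
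which is computed from the current loss and block norms. Write $S=\sum_{t<T}\eta_t$.

**Lemma 4.3.** With the learning rate (3), the loss is nonincreasing, and
$$\sum_{t<T}\eta_t\|\nabla\mathcal L(W_t)\|^2\le2B,\qquad \max_{t\le T}R(W_t)^2\le C(1+S).$$

Descent thus controls $R$. The next lemma says how much $R$ reveals about $\Gamma$ and $N$.

**Lemma 4.4.** For every $W$ we have $N\le\sqrt L\,R$ and
$$\log\Gamma\le KR\quad(k=1),\qquad\qquad\log\Gamma\le kKL^{1-2/k}R^2\quad(k\ge2).$$
If $k=2$, the iterates under (3) also satisfy $\log N(W_t)\le e^{C(1+S)}$ for $t\le T$.

Comparing these bounds with $S=\sum_t\eta_t$ shows how quickly $S$ must grow.

**Theorem 4.5.** Let Assumptions 3.1–3.3 hold and let $T\ge16$. At every depth $L$, gradient descent with the learning rate (3) satisfies
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\le
\begin{cases}
C/\log^2T, & k=1,\\
C/\log\log T, & k=2,\\
C\min\{1,\,L^{1-2/k}/\log T\}, & k\ge3.
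\end{cases}$$
For $k=2$ the bound improves to $C/\log T$ if $T\ge L^4$, or if the first activation of every block satisfies $\|\sigma^1(\zeta)\|\le c$ for all $\zeta$.

We now show that none of the three rates can be improved. All of our examples are *scalar networks*. They have width one, one sample $x=1$, readout $e=1$, and all weights initialized at $1$. The inner activations are the identity, and the outer activation $\sigma_\ell$ of block $\ell$ is nondecreasing with $\sigma_\ell(0)=0$.

By symmetry, the $k$ weights of block $\ell$ keep a common value $a_\ell$. Put
$$z_\ell=a_\ell^kh_{\ell-1},\qquad p_\ell=\prod_{i>\ell}\Big(1+\frac{a_i^k\sigma_i'(z_i)}L\Big),\qquad u_\ell=p_\ell\,\sigma'_\ell(z_\ell)\,a_\ell^{k-1}h_{\ell-1}.$$
With $\kappa=-J'(F)$, gradient descent reads
$$a_\ell\leftarrow a_\ell+\eta\kappa u_\ell,\qquad \|\nabla\mathcal L\|=|\kappa|\,\|\nabla F\|,\qquad\|\nabla F\|^2=\frac kL\sum_\ell u_\ell^2. \tag{4}$$
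In all our examples $\kappa\ge0$ along the trajectory. Hence $a_\ell,h_\ell,p_\ell\ge1$, and $a_\ell,h_\ell,z_\ell,F$ are nondecreasing in time.

Each block has a *level* $M_\ell\in(0,\infty]$, with $\sigma_\ell(z)=z$ for $z\le M_\ell$. The block is *open* while $z_\ell\le M_\ell$ and *closed* afterwards. Usually we take $\sigma_\ell=\chi_{M_\ell}$, where
$$\chi_M(0)=0,\qquad\chi_M'(z)=\min\{1,(M+1-z)_+\}.$$
This is the identity, smoothly clipped at height $M+\frac12$. It is concave and satisfies Assumption 3.1 with $c=1$. The key fact is that open blocks at the end of the network do not fall behind, whatever the learning rates are.

**Lemma 4.6.** Let $0\le\ell<L$, and suppose that blocks $\ell+1,\dots,L$ are open at time $t$. Then they share one weight $a$, and each has
$$u_i=F\psi(a),\qquad\psi(a)=\frac{a^{k-1}}{1+a^k/L}.$$
If $k\ge2$, $\ell\ge1$ and $\sigma_\ell$ is concave, then also $a^k\ge\min\{a_\ell^k,L\}$.

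If $r$ open blocks have weight $a$, they contribute at least $\frac rLa^{2k-2}$ to $\|\nabla F\|^2$. So a block with $r$ successors can afford to close once $a^k$ reaches $(L/r)^{k/(2k-2)}$, because its successors then carry the gradient on their own. The total output of all the blocks that close is about $\int_0^1x^{-k/(2k-2)}dx$. This integral is finite for $k\ge3$ and diverges for $k=2$.

For $k\ge3$ and $1\le j\le L$, the *staircase with tail $j$* is the scalar network whose last $j$ activations are the identity, and whose other activations are
$$\sigma_\ell=\chi_{M_\ell},\qquad M_\ell=\Big(\frac L{L-\ell}\Big)^{k/(2k-2)}\qquad(\ell\le L-j).$$

**Lemma 4.7.** In a staircase, $h_{L-j}\le6$ and $\|\nabla F\|^2\ge1/36$ at every iterate, provided $\kappa\ge0$ at all earlier iterates.

The gradient therefore stays large while the first $L-j$ blocks move the output by only a bounded amount. This already rules out a depth-uniform guarantee.

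**Theorem 4.8.** Let $k\ge3$. For every $T$ and $\bar\eta>0$ there is a staircase such that, with the loss $J(F)=(F-13)^2$, *every* sequence of learning rates in $(0,\bar\eta]$ has $\|\nabla\mathcal L(W_t)\|^2\ge1/9$ for all $t<T$.

The quantitative bounds need two more ingredients. First, once $\|\nabla F\|$ exceeds $\sqrt T$, a loss with slope $-T^{-1/2}$ at the visited outputs keeps the gradient large, and such a loss need only fall by a constant. A linear tail of length $\log T$ supplies this much amplification.

Second, for $k=2$ the output of the staircase diverges like $\log L$. We place in front of it a group of blocks that amplifies the signal by $\log L$, which lets us lower every level by the same factor. Training this amplifier keeps the squared gradient at order $1/\log\log L$.

**Theorem 4.9.** Let $c\ge2$, $B\ge k+44$ and $T\ge16$, and fix any rule.

(a) For every $L\ge\log T$ there is a scalar instance with $L$ blocks on which
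$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\ge
\begin{cases}
\frac1{16}(\log T)^{-2/k}, & k\le2,\\[2pt]
\frac1{36}\min\{1,\,L^{1-2/k}/\log T\}, & k\ge3.
\end{cases}$$
For $k\le2$, all of its activations are the identity.

(b) If $k=2$, then for every even $L\ge T$ there is a scalar instance with $L$ blocks on which
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\ge\frac1{16\log(5+\log L)}.$$

Combining Theorems 4.5 and 4.9, with $L\in\{T,T+1\}$ in part (b), gives our main result.

**Corollary 4.10.** Let $c\ge2$, $B\ge k+44$ and $T\ge16$. Up to constants depending only on $k,c,B$,
$$\sup_LE_1(L,T)\asymp\frac1{\log^2T},\qquad\sup_LE_2(L,T)\asymp\frac1{\log\log T},\qquad\sup_LE_k(L,T)\asymp1\quad(k\ge3).$$
At each depth $L\ge\log T$,
$$E_1(L,T)\asymp\frac1{\log^2T},\qquad E_k(L,T)\asymp\min\Big\{1,\frac{L^{1-2/k}}{\log T}\Big\}\quad(k\ge3),$$
and $E_2(L,T)\asymp1/\log T$ if in addition $T\ge L^4$.

For example, with three layers per block, the worst-case number of steps needed to reach a small fixed accuracy is $\exp(\Theta(L^{1/3}))$. With two layers per block it is bounded independently of $L$.

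## 5 Conclusion

Gradient descent on residual networks has a convergence rate that is uniform in depth if and only if the blocks have at most two layers. The optimal rates are $1/\log^2T$ for one layer and $1/\log\log T$ for two, and an explicit learning rate attains both. With three or more layers, a shrinking set of blocks can keep the gradient large at bounded cost in loss, and the number of steps grows as a stretched exponential of the depth.

## A Additional Discussion

The lower bounds are worst-case statements over Assumptions 3.1–3.3. Theorem 4.9 uses losses that need not be convex. The staircases use activations that vary with the block, as the assumptions of Mu and Klabjan permit. We do not know the exact depth-uniform rates for one fixed activation, such as GELU, with the squared loss.

A rule cannot evaluate the loss at trial points and cannot randomize. Theorem 4.8 covers line searches and random schedules with bounded steps, but only qualitatively. We leave their exact rates open.

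The basic ResNet block and the Transformer MLP block have two weight matrices, while the bottleneck ResNet block has three. These architectures also contain normalization layers, which we do not model. It would be interesting to know whether normalization moves the threshold at $k=2$.

## B Proofs

### B.1 Helper Lemmas

**Lemma B.1.** If $J\ge0$ has a $c$-Lipschitz derivative, then $|J'|^2\le2cJ$. Consequently $\frac1n\sum_i|J_i'(F(x_i;W))|\le(2c\mathcal L(W))^{1/2}$.

*Proof.* We have $0\le J(y-J'(y)/c)\le J(y)-J'(y)^2/(2c)$. The second claim follows by Jensen's inequality. ∎

**Lemma B.2.** Let $\xi_1\le\dots\le\xi_q$ and $\gamma>0$. Define $\omega:\mathbb R\to\mathbb R$ by
$$\omega(\xi_1)=0,\qquad\omega'(\xi)=\big(\gamma-\operatorname{dist}(\xi,\{\xi_1,\dots,\xi_q\})\big)_+.$$
Then $\omega'$ is $1$-Lipschitz with values in $[0,\gamma]$, $\omega'(\xi_i)=\gamma$ for every $i$, and $\omega\le q\gamma^2$. The value $\omega(\xi_i)$ depends only on $\xi_1,\dots,\xi_i$.

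*Proof.* The function $\omega'$ is the maximum of $q$ tent functions, each of area $\gamma^2$. On $[\xi_1,\xi_i]$, the distance to the whole set equals the distance to $\{\xi_1,\dots,\xi_i\}$. ∎

The last property allows $\omega$ to be built while a rule is running. If the points arrive in nondecreasing order, later points do not change any value or derivative that the rule has already seen.

**Lemma B.3.** For $X\ge3$, let
$$\phi_X(F)=\begin{cases}1,&F\le36,\\ F^{-1}(\log F)^{1/k-1}(\log X)^{-1/k},&36<F\le X,\\0,&\text{otherwise.}\end{cases}$$
There is a function $J_X\ge0$ with $1$-Lipschitz derivative such that $-J_X'\ge\phi_X$ everywhere and $J_X\le36+k$ on $[1,\infty)$.

*Proof.* The function $\phi_X$ is nonincreasing, takes values in $[0,1]$, and has $\int_0^\infty\phi_X\le36+k$. Take $J_X(F)=\int_F^\infty\int_{y-1}^y\phi_X(s)\,ds\,dy$. ∎

### B.2 Proof of Lemma 4.1

Write $y_0=h$, $\zeta_i=w^iy_{i-1}$ and $y_i=\sigma^i(\zeta_i)$. Let $\Delta$ denote the change in a quantity when $(h,\theta)$ is replaced by $(h',\theta')$. In this proof, constants depend only on $k$ and $c$.

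Since $\|y_i\|\le c+cs\|y_{i-1}\|$, we have $\|y_i\|\le Cs^iH$. Next,
$$\Delta\zeta_i=(w^i+\Delta w^i)\Delta y_{i-1}+\Delta w^iy_{i-1},\qquad\|\Delta y_i\|\le c\|\Delta\zeta_i\|.$$
Starting from $\|\Delta y_0\|\le D/s$, induction gives $\|\Delta\zeta_i\|,\|\Delta y_i\|\le Cs^{i-1}D$.

The linearizations satisfy $\dot y_0=\Delta h$ and
$$\dot y_i=(\sigma^i)'(\zeta_i)\odot\big(w^i\dot y_{i-1}+\Delta w^iy_{i-1}\big),$$
where $\odot$ is the entrywise product. The same induction gives $\|\dot y_i\|\le Cs^{i-1}D$. By linearity this holds for increments of any size, which proves the bounds on $\partial_hg$ and $\partial_\theta g$.

Finally, $r_i=\Delta y_i-\dot y_i$ satisfies $r_0=0$ and
$$r_i=\big[\sigma^i(\zeta_i+\Delta\zeta_i)-\sigma^i(\zeta_i)-(\sigma^i)'(\zeta_i)\odot\Delta\zeta_i\big]+(\sigma^i)'(\zeta_i)\odot\big(w^ir_{i-1}+\Delta w^i\Delta y_{i-1}\big).$$
The bracket has norm at most $\frac c2\|\Delta\zeta_i\|^2$, and $\|\Delta w^i\|\le D$. Hence $\|r_i\|\le cs\|r_{i-1}\|+Cs^{2i-2}D^2$, and so $\|r_k\|\le Cs^{2k-2}D^2$. ∎

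### B.3 Proof of Lemma 4.2

Fix one input, and evaluate $s_\ell,R,N,\Gamma,\Lambda$ at $W$. Since $\|v_\ell\|\le1$, Lemma 4.1 applies to block $\ell$ with $s=s_\ell$ at both $W$ and $W+V$. At both points,
$$\max\{1,\|h_\ell\|\}\le(1+Ks_\ell^k/L)\max\{1,\|h_{\ell-1}\|\},$$
so we may take $H=\Gamma$ in every block.

At $W$, define $p_L=e$ and $p_{\ell-1}=(I+\frac1L\partial_hg_\ell)^\top p_\ell$. Then $\|p_\ell\|\le\Gamma$ and $\nabla_\ell F=(\partial_\theta g_\ell)^\top p_\ell$. Hence $\|\nabla_\ell F\|\le K\Gamma^2s_\ell^{k-1}$, and Lemma B.1 gives the stated bound on $\nabla_\ell\mathcal L$.

The change in the hidden states obeys
$$\|\Delta h_\ell\|\le\Big(1+\frac{Ks_\ell^k}L\Big)\|\Delta h_{\ell-1}\|+\frac{K\Gamma s_\ell^{k-1}}L\|v_\ell\|.$$
Since $\frac1L\sum_\ell\|v_\ell\|\le\|V\|$, it follows that
$$\|\Delta h_\ell\|\le K\Gamma^2N^{k-1}\|V\|,\qquad|\Delta F|^2\le K^2\Lambda\|V\|^2. \tag{5}$$

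By the definition of $p_{\ell-1}$,
$$\langle p_\ell,\Delta h_\ell\rangle=\langle p_{\ell-1},\Delta h_{\ell-1}\rangle+\tfrac1L\langle\nabla_\ell F,v_\ell\rangle+\tfrac1L\langle p_\ell,\Delta g_\ell-\dot g_\ell\rangle.$$
Summing over $\ell$, and using Lemma 4.1 and (5),
$$|\Delta F-\langle\nabla F,V\rangle|\le\frac{2K\Gamma N^{2k-2}}L\sum_\ell\big(s_\ell^2\|\Delta h_{\ell-1}\|^2+\Gamma^2\|v_\ell\|^2\big)\le4K^3\Lambda\|V\|^2.$$

Now use $J_i(F+\Delta F)\le J_i(F)+J_i'(F)\Delta F+\frac c2|\Delta F|^2$, average over the samples, and apply Lemma B.1. The remainder is at most
$$\Big(4K^3(2c\mathcal L)^{1/2}+\frac c2K^2\Big)\Lambda\|V\|^2\le6cK^3(1+\mathcal L^{1/2})\Lambda\|V\|^2.\qquad∎$$

### B.4 Proof of Lemma 4.3

By the second part of Lemma 4.2, the step $V=-\eta_t\nabla\mathcal L(W_t)$ has $\|v_\ell\|\le K\sqrt{2c}/\rho\le1$. The first part then gives
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{\eta_t}2\|\nabla\mathcal L(W_t)\|^2.$$
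Summing over $t$ proves the first bound. By Cauchy–Schwarz, $\|W_t-W_0\|\le\sqrt{2BS}$ for $t\le T$. Hence $R(W_t)\le2+\|W_t\|\le2+B+\sqrt{2BS}$. ∎

### B.5 Proof of Lemma 4.4

The bound on $N$ is immediate. For $k=1$, $\log\Gamma\le\frac KL\sum_\ell s_\ell\le KR$.

For $k\ge2$ and $x\ge0$ we have $1+x\le(1+x^{2/k})^{k/2}$, so $\log(1+x)\le\frac k2x^{2/k}$. Applying this with $x=Ks_\ell^k/L$ and summing gives the second bound on $\Gamma$.

Let $k=2$. By Lemma 4.3, $\Gamma(W_t)\le e^{C(1+S)}$ for $t\le T$. By Lemma 4.2, step $t$ multiplies each $s_\ell$ by at most $1+C\eta_t\Gamma(W_t)^2$. Therefore
$$\log N(W_t)\le\log(B+2)+CSe^{C(1+S)}\le e^{C(1+S)}.\qquad∎$$

### B.6 Proof of Theorem 4.5

Put $U=1+S$. Assumption 3.3 gives $\Lambda(W_0)\le C$, so $S\ge\eta_0\ge1/C$. By Lemma 4.3,
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\le\frac{2B}S\le\frac CU. \tag{6}$$
It remains to bound $U$ from below.

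Let $\bar\Gamma$ and $\bar N$ be the maxima of $\Gamma(W_t)$ and $N(W_t)$ over $t\le T$. We have $T\le S/\min_{t<T}\eta_t$ and $R(W_t)^2\le CU$, so
$$\log T\le C\log(2U)+5\log\bar\Gamma+(4k-4)\log\bar N.$$
We insert the bounds of Lemma 4.4.

- For $k=1$, we get $\log T\le C\sqrt U$.
- For $k=2$, we get $\log T\le e^{CU}$. Using $N\le\sqrt LR$ instead gives $\log T\le CU+2\log L$, hence $\log T\le CU$ when $T\ge L^4$.
- For $k\ge3$, we have $\log L\le CL^{1-2/k}$, so $\log T\le CL^{1-2/k}U$. Also $U\ge1$.

Finally, let $k=2$ and $\|\sigma^1\|\le c$. The gradient of $\mathcal L$ with respect to the matrix $w^2$ of any block has norm at most $C\bar\Gamma$. The gradient with respect to its matrix $w^1$ has norm at most $C\bar\Gamma^2\|w^2\|$. Summing the updates, first of $w^2$ and then of $w^1$, gives $\bar N\le CU^2\bar\Gamma^3$. Hence $\log T\le CU$.

In each case (6) gives the claim. ∎

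### B.7 Proof of Lemma 4.6

Each $z_i$ is nondecreasing in time, so blocks $\ell+1,\dots,L$ were open at all earlier times too. At all of these times,
$$p_ih_i=F\quad(i\ge\ell),\qquad h_i=h_{i-1}(1+a_i^k/L)\quad(i>\ell).$$
Hence $u_i=F\psi(a_i)$ for $i>\ell$. These blocks start with equal weights and follow the same recursion, so their weights remain equal.

Now let $\sigma_\ell$ be concave, and put $\lambda=\sigma_\ell'(z_\ell)\in[0,1]$. Concavity and $\sigma_\ell(0)=0$ give $\sigma_\ell(z_\ell)\ge\lambda z_\ell$. Thus $h_\ell\ge h_{\ell-1}(1+\lambda a_\ell^k/L)$, and
$$u_\ell=F\,\lambda a_\ell^{k-1}\,\frac{h_{\ell-1}}{h_\ell}\le F\,\frac{\lambda a_\ell^{k-1}}{1+\lambda a_\ell^k/L}\le F\psi(a_\ell).$$

If $a^k>L$ at time $t$, there is nothing to prove. Otherwise $a^k\le L$ at all earlier times. For $k\ge2$, the function $\psi$ is nondecreasing on $[0,L^{1/k}]$. So the inequality $a_\ell\le a$, which holds at initialization, is preserved by every step of (4). ∎

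### B.8 Proof of Lemma 4.7

Since $k/(2k-2)\le3/4$ and $\chi_M\le M+\frac12$,
$$h_{L-j}\le1+\frac1L\sum_{r=1}^{L-1}\Big((L/r)^{3/4}+\frac12\Big)\le1+\int_0^1x^{-3/4}dx+\frac12\le6.$$

If every block is open, then every $u_\ell\ge1$, and $\|\nabla F\|^2\ge1$. Otherwise let $\ell\le L-j$ be the last closed block, and put $r=L-\ell$. Then $a_\ell^k=z_\ell/h_{\ell-1}>M_\ell/6$. Since $M_\ell\le L$, Lemma 4.6 shows that the $r$ later blocks have a weight $a$ with $a^k\ge M_\ell/6$. Each of them has $u_i\ge a^{k-1}$, so
$$\|\nabla F\|^2\ge\frac rL\Big(\frac{M_\ell}6\Big)^{(2k-2)/k}=6^{-(2k-2)/k}\ge\frac1{36}.\qquad∎$$

### B.9 Proof of Theorem 4.8

Define $A_0=1$ and $A_{t+1}=A_t+144\bar\eta A_t^{k-1}$. Take the staircase with tail $1$ and depth $L\ge A_T^k$. We show by induction that $a_L\le A_t$ and $\kappa\ge2$ at each time $t<T$.

Suppose that $a_L\le A_t$ at time $t$, and that $\kappa\ge0$ at earlier times. By Lemma 4.7,
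$$1\le F=h_{L-1}(1+a_L^k/L)\le12,$$
so $\kappa=2(13-F)\in[2,24]$. Also $u_L=h_{L-1}a_L^{k-1}\le6A_t^{k-1}$, so $a_L\le A_{t+1}$ at the next step. This completes the induction.

Lemma 4.7 now gives $\|\nabla\mathcal L\|^2\ge4/36$ at each of these times. ∎

### B.10 Proof of Theorem 4.9(a)

**The instance.** For $k\le2$, take all activations to be the identity and put $j=L$. For $k\ge3$, take the staircase with tail $j=\lceil\log T\rceil\le L$. In both cases
$$j\ge\log T,\qquad h_{L-j}\le6,\qquad\|\nabla F\|^2\ge1/36,$$
and $\|\nabla F\|\ge1$ if $k\le2$.

Let $F_t$ be the output at time $t$. Take the loss $J=J_T+1-\omega$. Here $J_T$ comes from Lemma B.3 with $X=T$, and $\omega$ comes from Lemma B.2 with $\gamma=T^{-1/2}$ and the points $F_0,\dots,F_{T-1}$.

This definition is not circular. Given $F_0\le\dots\le F_t$, the value $J(F_t)$ and the slope
$$\kappa_t=-J_T'(F_t)+T^{-1/2}\ge\max\{\phi_T(F_t),\,T^{-1/2}\} \tag{7}$$
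are determined. The rule then returns $\eta_t$, and $F_{t+1}\ge F_t$ because $\kappa_t\ge0$.

Since $\omega\le1$, the loss is nonnegative. Its derivative is $2$-Lipschitz and $J(F_0)\le37+k$, so the assumptions hold.

**The gradient.** Fix $t<T$. Let $a$ be the common weight of the last $j$ blocks, and put $y=a^k/L$. By Lemma 4.6,
$$F=h_{L-j}(1+y)^j,\qquad\|\nabla F\|\ge\sqrt{j/L}\ \frac{F\,a^{k-1}}{1+y}. \tag{8}$$
There are three cases.

*Case 1: $F\le36$.* Here $\kappa_t\ge1$. So $\|\nabla\mathcal L\|^2\ge1/36$, and $\|\nabla\mathcal L\|^2\ge1$ if $k\le2$.

*Case 2: $y>1$.* We have $\sqrt{j/L}\,a^{k-1}\ge1$. For $k=1$ this holds because $j=L$, and for $k\ge2$ because $a^{k-1}\ge L^{1-1/k}\ge\sqrt L$. So (8) gives $\|\nabla F\|\ge2^{j-1}\ge\sqrt T/2$, and (7) gives $\|\nabla\mathcal L\|\ge1/2$.

*Case 3: $F>36$ and $y\le1$.* From $F\le6e^{jy}$ we get $jy\ge\frac12\log F$, that is, $a^k\ge\frac L{2j}\log F$. By (8),
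$$\|\nabla F\|\ge\frac14\,F\,(L/j)^{1/2-1/k}(\log F)^{1-1/k}.$$
The factor $(L/j)^{1/2-1/k}$ is at least $1$ for our choice of $j$. If $F>T$, then $\|\nabla\mathcal L\|\ge\sqrt T/4\ge1$. If $F\le T$, then $\kappa_t\ge\phi_T(F)$ gives
$$\|\nabla\mathcal L\|^2\ge\frac1{16}(L/j)^{1-2/k}(\log T)^{-2/k}.$$
For $k\le2$ the right side is $\frac1{16}(\log T)^{-2/k}$. For $k\ge3$ we have $j\le2\log T$, so it is at least $\frac1{32}L^{1-2/k}/\log T$. ∎

### B.11 Proof of Theorem 4.9(b)

**The instance.** Write $L=2m$ and $G=1+\log L$. Define $Q$ by $(1+Q/L)^m=G$. Since $(1+1/L)^m<G\le2^m$, we have $1<Q\le L$. The levels are
$$M_\ell=Q(1+Q/L)^{\ell-1}\quad(\ell\le m),\qquad M_\ell=\frac L{G(L-\ell)}\quad(m<\ell<L),\qquad M_L=\frac LG.$$
For $\ell<L$, take $\sigma_\ell=\chi_{M_\ell}$. In the last block take
$$\sigma_L(z)=z\quad(z\le M_L),\qquad\sigma_L(z)=M_L+\omega(z)\quad(z\ge M_L).$$
Here $\omega$ comes from Lemma B.2 with $\gamma=1$ and the $T+1$ points $M_L$ and $\max\{z_L(t),M_L\}$ for $t<T$. The value $z_L(t)$ is computed before $\sigma_L$ is applied at time $t$, and it is nondecreasing in $t$. So $\sigma_L$ can be built as the rule runs. It is nondecreasing, satisfies Assumption 3.1 with $c=1$, and has $\sigma_L'(z_L(t))=1$ for every $t<T$.

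Summing the largest possible outputs of the blocks gives
$$h_m\le G+\frac14,\qquad F-h_m\le\frac{1+\log L}G+\frac14+\frac1G+\frac{T+1}L\le3.$$
In particular $F\le X:=G+4$. Take the loss
$$J(F)=J_X(F)+\int_F^\infty\big(1-\operatorname{dist}(y,[G,X])\big)_+\,dy.$$
It is nonnegative, its derivative is $2$-Lipschitz, and $J(F_0)\le43$. Moreover $\kappa\ge\phi_X(F)$ everywhere, and $\kappa\ge1$ when $F\in[G,X]$.

**First phase.** Suppose that the first $m$ blocks have a common weight $a$ with $a^2\le Q$, as they do at initialization. By induction on $\ell$, we have $z_\ell=a^2(1+a^2/L)^{\ell-1}\le M_\ell$, so all of them are open. They have the same value
$$u_\ell=\frac{p_mh_m\,a}{1+a^2/L},$$
so their weights are still equal after the next step. Since $km/L=1$, (4) gives $\|\nabla F\|\ge u_\ell\ge1$.

If $F\le36$, then $\kappa\ge1$ and $\|\nabla\mathcal L\|\ge1$. If $F>36$, then $h_m\ge F-3\ge F/2\ge\sqrt F$. Also $h_m\le e^{a^2/2}$, so $a^2\ge\log F$. As $a^2\le L$, we obtain $\|\nabla F\|\ge\frac14F\sqrt{\log F}$, and therefore
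$$\|\nabla\mathcal L\|^2\ge\phi_X(F)^2\,\frac{F^2\log F}{16}=\frac1{16\log X}.$$

**Second phase.** Once the common weight exceeds $\sqrt Q$, we have $a_\ell^2\ge Q$ for all $\ell\le m$ at all later times. Induction on $\ell$ then gives $z_\ell\ge M_\ell$ and $h_\ell\ge(1+Q/L)^\ell$. Hence $h_m\ge G$, so $F\in[G,X]$ and $\kappa\ge1$. It suffices to show that $\|\nabla F\|^2\ge1$. There are three cases.

- If block $L$ is closed, then $u_L^2=z_Lh_{L-1}\ge M_LG=L$.
- If blocks $m+1,\dots,L$ are all open, then each of these $m$ blocks has $u_i\ge1$.
- Otherwise let $\ell\in(m,L)$ be the last closed block, and put $r=L-\ell$. By Lemma 4.6, each of the $r$ later blocks has
$$u_i^2\ge\min\{a_\ell^2,L\}\,h_{\ell-1}^2\ge\min\{z_\ell h_{\ell-1},L\}\ge\min\{M_\ell G,L\}=L/r.$$

In each case (4) gives $\|\nabla F\|^2\ge1$. Since $X=5+\log L$, the two phases together prove the theorem. ∎
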